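# A PERIOD-DOUBLING LAW FOR THE VALUE LOSS OF SIMPLE PATHS IN CONCAVE ONE-STATE GROWTH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how complicated a path must be in order to be nearly optimal when the optimal path may be chaotic. We consider discrete-time models with one bounded state variable, a convex technology under which every stock can be maintained, and a continuous, concave, nonnegative utility function. The planner divides time into cycles of $m$ seasons and moves the stock monotonically in each season, with a limited number of revisions. Let $\rho$ be the discount factor and $2^k$ the largest power of two dividing $m$. If the number of revisions is a sufficiently large multiple of $\log(1/(1-\rho))$, the worst-case value loss ratio has exact order $(1-\rho)^{2k+1}$ as $\rho\to1$. If the number of revisions is fixed, the order is $1-\rho$ for every $m$. We also determine the worst case over all such models, discount factors, and initial stocks. The best path whose dates split into $N$ arithmetic progressions, on each of which it is monotonic, has worst-case value loss ratio $N^{-(1+o(1))\log_2N}$.

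**Keywords.** Chaotic optimal path; Monotonic path; Period doubling; Value loss.

**2020 MSC.** 91B62, 37E05, 90C39.

## 1. INTRODUCTION

Concavity does not make an optimal growth path simple. Boldrin and Montrucchio [3] and Deneckere and Pelikan [5] constructed concave models with chaotic optimal paths. Nishimura and Yano [12] showed that chaos can be optimal for discount factors arbitrarily close to one (see also Mitra and Sorger [10]). Whether a planner gains much by following such a path is a separate question.

Akao [1] raised this question by comparing the optimal path with the best monotonic path. In three chaotic models he found value loss ratios between $10^{-5}$ and $10^{-13}$ in order of magnitude. He argued informally that small losses should be common: heavy discounting makes future fluctuations unimportant, and light discounting confines them to a narrow range. The general problem behind this argument is to find how much value a plan of a given complexity can guarantee.

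This study solves that problem for concave one-state models with nonnegative utility in which every stock can be maintained. We let the planner use a cycle of $m$ seasons. Within each season the stock must move monotonically from one cycle to the next, except at a limited number of revisions.

Our first result is that the worst-case loss is governed by the largest power of two, $2^k$, dividing $m$. With a sufficiently large multiple of $\log(1/(1-\rho))$ revisions, its exact order as the discount factor $\rho$ tends to one is $(1-\rho)^{2k+1}$. Cycles of length 1, 2, 4, and 8 thus give the exponents 1, 3, 5, and 7, while every odd length gives the exponent 1. The case $k=0$ is elementary, and the contribution lies in the gain from each doubling. That gain requires logarithmically many revisions.

Our second result places no restriction on the discount factor. We measure the complexity of a path by the number of arithmetic progressions of dates needed to split it into monotonic pieces. The complexity needed to guarantee a value loss ratio of at most $\varepsilon$ is
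$$2^{(1+o(1))\sqrt{\log_2(1/\varepsilon)}}.$$
This grows more slowly than any power of $1/\varepsilon$ and faster than any power of $\log(1/\varepsilon)$.

The closest earlier work, apart from [1], studies which dynamics can be optimal at a given discount factor. It includes the entropy bounds of Montrucchio and Sorger [11] and Mitra [8], the rationalizability conditions of Mitra and Sorger [9], and the results surveyed by Sorger [14]. McKenzie's neighborhood turnpike theorem [7] limits fluctuations in a fixed model as $\rho\to1$. From this literature we take the basic inequality that limits how fast optimal paths can separate. We also use a lemma on interval maps due to Li, Misiurewicz, Pianigiani, and Yorke [6], and the classical renormalization of the tent map. We are not aware of earlier results that determine the value loss as a function of the cycle length or the number of monotonic pieces.

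Section 2 presents the model and the classes of simple paths. Section 3 identifies the states at which an optimal path can be left cheaply for a periodic one. Section 4 states the main results and the example that makes them sharp. Section 5 discusses their implications and limits. The proofs are collected in the Appendix.

## 2. MODEL

**2.1. Optimal growth model and policy function.** A model $(D,u,\rho)$ consists of a production possibility set $D$, a utility function $u$, and a discount factor $\rho\in(0,1)$. We assume throughout:

- $(A.D)$ $D\subset[0,1]^2$ is compact and convex, and $(x,x)\in D$ for all $x\in[0,1]$.
- $(A.U)$ $u:D\to\mathbb R_+$ is continuous and concave.

A path $\{x_t\}_{t\ge0}$ is feasible if $(x_t,x_{t+1})\in D$ for all $t$. Its value is $\sum_{t\ge0}\rho^tu(x_t,x_{t+1})$. We write $V(x)$ for the maximum value of a feasible path from $x$. The following facts are standard.

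- $(F.1)$ $V$ is nonnegative, continuous, and concave, and satisfies the Bellman equation.
- $(F.2)$ If $u$ is strictly concave, so is $V$, and the optimal paths are the orbits of a continuous policy function $h:[0,1]\to[0,1]$.

We do not assume differentiability, monotonicity of $u$, unimodality of $h$, or uniqueness of the steady state.

**2.2. Simple paths.** We use two measures of simplicity.

**Definition 2.1.** A path is *$(m,K)$-monotonic* if, for each season $r=0,\dots,m-1$, the sequence $x_r,x_{r+m},x_{r+2m},\dots$ can be cut into at most $K$ consecutive blocks, each weakly monotonic.

The monotonic paths of [1] are the $(1,1)$-monotonic paths. In general, each season may be revised $K-1$ times.

**Definition 2.2.** A path has *complexity at most $N$* if the dates $0,1,2,\dots$ can be partitioned into at most $N$ finite or infinite arithmetic progressions, along each of which the path is weakly monotonic. A single date counts as a progression.

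An $(m,K)$-monotonic path has complexity at most $mK$.

If $V(x)>0$, the *value loss ratio* of a feasible path from $x$ with value $U$ is $1-U/V(x)$. When $u(0,0)=0$, this is the measure used in [1]. The value loss ratio of a class of paths is the infimum over its feasible members starting from $x$. We define:

- $L(\rho,m,K)$, the supremum of the value loss ratio of the $(m,K)$-monotonic paths, over all models with discount factor $\rho$ and all initial stocks;
- $L^*(N)$, the supremum of the value loss ratio of the paths of complexity at most $N$, over all models, discount factors, and initial stocks.

The results are expressed through the products
$$P_0=1-\rho,\qquad P_k=(1-\rho)\prod_{j=1}^k\left(1-\rho^{2^{j-2}}\right)^2.$$
For fixed $k$, we have $P_k\sim2^{k(k-3)}(1-\rho)^{2k+1}$ as $\rho\to1$. Throughout, $p$ denotes $2^k$.

## 3. CHARACTERIZATION OF THE OPTIMAL PATH

In this section $u$ is strictly concave. Fix $n\ge1$, and put $g=h^n$ and $\beta=\rho^n$. If $y$ can be reached from $x$ in $n$ periods, let $u_n(x,y)$ be the greatest discounted utility obtainable on the way. Define the *switching cost*
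$$G_n(x,y)=V(x)-u_n(x,y)-\beta V(y)\ge0.$$
A planner who follows the optimal path until date $t$, moves to $y$ in $n$ periods, and then resumes optimal behavior loses $\rho^tG_n(x_t,y)$.

We measure the curvature of $V$ between $a<b$ by
$$J(a,b)=V\!\left(\tfrac{a+b}2\right)-\tfrac12V(a)-\tfrac12V(b),\qquad S(a,b)=(b-a)\left(V'_+(a)-V'_-(b)\right).$$
Both are extended symmetrically and vanish only when $a=b$. The quantity $S$ may be infinite if $a=0$ or $b=1$.

The first proposition applies the lemma of [6] (see also Ruette [13, Chapter 3]) to policy functions. Its short proof is included for completeness.

**Proposition 3.1.** *Let $\beta>1/2$. Every non-monotonic orbit of $g$ has a center: a fixed point $c$ of $g$ such that the orbit points with $g(y)>y$ lie below $c$, and those with $g(y)<y$ lie above $c$.*

**Definition 3.2.** Fix such an orbit and a center $c$. The step from a non-fixed orbit point $y$ is a *crossing* if $c$ lies between $y$ and $g(y)$, where $g(y)=c$ is allowed. Otherwise the step moves toward $c$ and is an *approach*. A *break* is a pair $(a,b)$ of consecutive orbit points such that the step from $a$ is an approach and the step from $b$ is a crossing.

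A point is *recurrent* if its orbit returns arbitrarily close to it infinitely often.

**Proposition 3.3.** *Suppose that $\theta:=1/(2\beta^2)<1$.*

- **(a):** *At a break $(a,b)$, we have $G_n(b,c)\le2J(a,c)$.*
- **(b):** *Every orbit point $y$ that comes after $b$ satisfies $J(y,c)\le\theta J(a,c)$.*
- **(c):** *The orbit of a recurrent, non-fixed point of $g$ has a center and alternates strictly between its two sides.*

Thus, after many breaks, the planner can switch cheaply to a fixed point of $g$. The remaining difficulty is a long sequence of crossings. To handle it, we first show that the curvature between neighboring points of a cycle shrinks with each doubling of the period.

**Proposition 3.4.** *Let $k\ge1$ and $\rho^p\ge3/4$. If $C$ is a cycle of $h$ with minimal period $p$, then for all $x\in C$,*
$$S\left(x,h^{p/2}(x)\right)\le2\rho^{-5p/2}P_{k-1}\max_CV.$$

The next proposition shows that a cheap switch is available whenever an oscillation widens and then stops widening.

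**Proposition 3.5.** *Let $k\ge1$, $\rho^p\ge3/4$, and $n=p/2$. Suppose that*
$$g^2(y)<y<g(y)\quad\text{and}\quad g^4(y)\ge g^2(y),$$
*or that all these inequalities are reversed. Then there are $y'\in\{y,g(y)\}$ and $c$ with $h^p(c)=c$ such that $G_n(y',c)\le60P_kV(y)$.*

## 4. VALUE LOSS

**4.1. Bounds on the value loss ratio.** We now return to general models satisfying $(A.D)$ and $(A.U)$.

**Theorem 4.1.** *For every $\rho$, $m$, and $K$, we have $L(\rho,m,K)\le1-\rho$. If $m$ is an odd multiple of $p=2^k$, where $k\ge0$, and $\rho^p\ge3/4$, then for every $K\ge1$,*
$$\frac{\rho^{2mK}}{80}P_k\ \le\ L(\rho,m,K)\ \le\ \max\left\{60P_k,\ 6\left(\tfrac78\right)^K\right\}.$$

Since $8\ln(8/7)>1$, the period-doubling law follows at once.

**Corollary 4.2.** *Fix an odd multiple $m$ of $2^k$. Let $K=K(\rho)$ satisfy $K\ge8(2k+1)\ln\frac1{1-\rho}$ and $K=O\left(\frac1{1-\rho}\right)$. As $\rho\to1$, the ratio $L(\rho,m,K)/(1-\rho)^{2k+1}$ stays between two positive constants.*

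Table 1 shows the upper bounds of Theorem 4.1 when $K$ is large enough for the first term of the maximum to apply.

**Table 1.** Upper bounds on the value loss ratio over all models (rounded up)

| Discount factor | $m=1$ | $m=2$ | $m=4$ | $m=8$ |
|---|---|---|---|---|
| 0.97 | $3\times10^{-2}$ | $4.2\times10^{-4}$ | $3.8\times10^{-7}$ | $1.3\times10^{-9}$ |
| 0.99 | $1\times10^{-2}$ | $1.6\times10^{-5}$ | $1.6\times10^{-9}$ | $6.0\times10^{-13}$ |

The revisions cannot be dispensed with.

**Proposition 4.3.** *If $\rho\ge3/4$, then $L(\rho,m,K)\ge\frac16(1-\rho)(\rho/16)^{2mK}$ for all $m$ and $K$.*

For fixed $m$ and $K$, the worst-case loss therefore has order $1-\rho$. For fixed $m$, any higher power of $1-\rho$ requires $K$ to be at least a constant multiple of $\ln\frac1{1-\rho}$. This requirement comes from transitional behavior, as the next result shows.

**Proposition 4.4.** *Let $u$ be strictly concave, $k\ge1$, and $\rho^p\ge3/4$. From every recurrent point $x$ of $h$, there is a feasible path that has period $p$ from date $2p$ onward and has value at least $(1-60P_k)V(x)$.*

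Under ergodic chaos, almost every stock with respect to the invariant distribution is recurrent, by the Poincaré recurrence theorem.

Our second main result covers all discount factors and all initial stocks.

**Theorem 4.5.** *For every $k\ge1$,*
$$L^*\left(6k^22^k\right)\le60\cdot2^{-k^2}\qquad\text{and}\qquad L^*\left(2^k-1\right)\ge2^{-k^2-8k-10}.$$
*Consequently, $L^*(N)=N^{-(1+o(1))\log_2N}$ as $N\to\infty$. The least $N$ with $L^*(N)\le\varepsilon$ is $2^{(1+o(1))\sqrt{\log_2(1/\varepsilon)}}$ as $\varepsilon\to0$.*

**4.2. An example attaining the bounds.** The lower bounds in both theorems come from one family of models. We describe it on the state space $[-1,1]$, which can be mapped affinely onto $[0,1]$.

Let $\rho^p\ge3/4$, and put
$$\lambda=\rho^{-1/2},\qquad\Lambda=\lambda^p,\qquad T(x)=1-\lambda|x|.$$
Define a sequence $\{x_t\}$ of period $2p$ by recursion on $k$. For $k=0$, let
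$$x_0=\frac{1-\lambda}{1+\lambda^2},\qquad x_1=\frac{1+\lambda}{1+\lambda^2}.$$
For $k\ge1$, let $\{x'_t\}$ be the sequence for $(\lambda^2,k-1)$, and set
$$x_{2t}=(1-\lambda)x'_t,\qquad x_{2t+1}=T(x_{2t}).$$
The distance between $x_0$ and $x_p$ is then
$$w=\frac{2\Lambda}{1+\Lambda^2}\prod_{i=0}^{k-1}\left(\lambda^{2^i}-1\right)\le1.\tag{4.1}$$

Let $A_t$ be the affine function that agrees with $T$ at $x_t$ and $x_{t+p}$. Let $\varphi_t$ be the affine function that agrees with $-x^2/2$ at the same two points. With $D=[-1,1]^2$ and $\gamma=w/(2\lambda)$, define
$$v(x,y)=\min_t\left\{\varphi_t(x)-\rho\varphi_{t+1}(y)-\gamma\,|y-A_t(x)|\right\},\qquad u(x,y)=v(x,y)+3(x-\rho y)+11.\tag{4.2}$$

**Proposition 4.6.** *This model satisfies $(A.D)$ and $(A.U)$, and $u$ is increasing in $x$ and decreasing in $y$. The path $\{x_t\}$ is optimal. Suppose that a feasible path from $x_0$ is monotonic along three dates $t<t+d<t+2d\le\tau$, where $2p$ does not divide $d$. Then its value loss ratio is at least $\rho^\tau P_k/80$.*

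## 5. DISCUSSION

The two reasons for a small loss proposed in [1] correspond to the two cases in the proof of Theorem 4.5. If $\rho^{2^k}<3/4$, discounting allows the planner to stop after a limited number of fluctuations. If $\rho^{2^k}\ge3/4$, patience makes the fluctuations that a $2^k$-season plan cannot follow nearly worthless. The examples that give the lower bound lie at the boundary between these cases.

The results also distinguish the value of a cycle from the value of its irregularity. A patient planner who gives up fluctuations altogether can lose a fraction of order $1-\rho$. With two seasons and enough revisions, the loss falls to order $(1-\rho)^3$, even if the optimal path is chaotic. A longer planning cycle need not be better. Under the conditions of Corollary 4.2, a four-period cycle has worst-case loss of order $(1-\rho)^5$, whereas a five-period cycle has worst-case loss of order $1-\rho$.

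Three limits should be noted. First, the results concern the form of a good plan, not the effort of computing it, since our constructions use the optimal policy. Second, the lower bounds are for the class defined by $(A.D)$ and $(A.U)$. We do not claim that the examples satisfy the further assumptions of [1], such as unimodality of the policy function or monotonicity of $u(x,x)$. Third, the proofs depend on the order of the real line, and they do not address models with several capital goods.

## 6. APPENDIX

**6.1. Preliminaries.** Let $\{x_t\}$ be feasible, and let $z$ lie in the convex hull of $x_0,\dots,x_t$. Then
$$\rho^tV(z)\le V(x_0).\tag{A.1}$$
Indeed, unless $z=x_0$, it lies between $x_{s-1}$ and $x_s$ for some $s\le t$. By $(A.D)$, $(x_{s-1},z)\in D$. Hence $z$ can be reached at date $s$ with nonnegative utility on the way.

From here through Section 6.5, $u$ is strictly concave. The function $G_n(x,\cdot)$ is convex and nonnegative on an interval and vanishes at $g(x)$. Therefore
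$$G_n(x,c)\le G_n(x,y)\quad\text{if $c$ lies between $y$ and $g(x)$.}\tag{A.2}$$

For $\alpha\in[0,1]$, put
$$J_\alpha(a,b)=V(\alpha a+(1-\alpha)b)-\alpha V(a)-(1-\alpha)V(b).$$
This is concave in $\alpha$ and vanishes at $\alpha=0,1$, so $J_\alpha\le2J_{1/2}=2J$. Mixing the first $n$ steps of the optimal paths from $a$ and $b$ gives
$$0\le G_n\big(\alpha a+(1-\alpha)b,\ \alpha g(a)+(1-\alpha)g(b)\big)\le J_\alpha(a,b)-\beta J_\alpha(g(a),g(b)).\tag{A.3}$$

Using the directional derivative of $V$, define
$$B(a,b)=\lim_{\alpha\downarrow0}J_\alpha(a,b)/\alpha=V(b)+V'(b;a-b)-V(a).$$
This quantity does not decrease as $a$ moves away from $b$, and $S(a,b)=B(a,b)+B(b,a)$. Thus (A.3) yields
$$\beta J(g(a),g(b))\le J(a,b),\qquad\beta S(g(a),g(b))\le S(a,b).\tag{A.4}$$
These are forms of the known necessary condition for a policy function [9, 14].

If $b$ lies between $a$ and $e$, then
$$J(a,b)+J(b,e)\le J(a,e),\qquad\sqrt{S(a,b)}+\sqrt{S(b,e)}\le\sqrt{S(a,e)}.\tag{A.5}$$
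The first inequality follows from concavity, because $b$ and $(a+e)/2$ lie between $(a+b)/2$ and $(b+e)/2$ and have the same sum. The second is the Cauchy-Schwarz inequality, applied to the lengths of the two subintervals and the drops in slope across them. In particular, $J$ and $S$ do not decrease when the interval is enlarged.

Finally, for $z=\alpha a+(1-\alpha)b$ with $0<\alpha<1$,
$$J_\alpha(a,b)\le\alpha(1-\alpha)S(a,b),\qquad S(a,z)\le(1-\alpha)S(a,b).\tag{A.6}$$
The first inequality follows by bounding $V(z)$ by the one-sided tangents at $a$ and $b$. The second follows from $|z-a|=(1-\alpha)|b-a|$.

**6.2. Proposition 3.1.** Suppose that orbit points $y<z$ satisfy $g(y)<y$ and $g(z)>z$. After reflecting the state space if necessary, we may assume that $z$ occurs first. Let $e$ be the largest fixed point in $(y,z)$. Then $g(x)>x$ on $(e,z]$.

The orbit passes from $z$ to $y<e$, so some point above $z$ has an image at most $e$. Let $a$ be the least point above $z$ with $g(a)=e$. Then $g\ge e$ on $[e,a]$. This interval contains $z$ but not $y$, so it is not invariant. Hence $g(b)>a$ for some $b\in(e,a)$. By (A.4) and (A.5),
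$$J(e,a)\ge J(e,b)+J(b,a)\ge2\beta J(e,g(b))\ge2\beta J(e,a),$$
which contradicts $\beta>1/2$.

Thus the supremum $s$ of the orbit points that move up is at most the infimum $s'$ of those that move down. By continuity, $g(s)\ge s$ and $g(s')\le s'$. So $[s,s']$ contains a fixed point, and this point is a center. □

**6.3. Proposition 3.3.** In (a) and (b), we may assume that $g(b)\le c<b=g(a)<a$.

(a) Write $b=\alpha a+(1-\alpha)c$, and put $z=\alpha b+(1-\alpha)c$. Since $g(b)\le c\le z$, (A.2) and (A.3) give
$$G_n(b,c)\le G_n(b,z)\le J_\alpha(a,c)\le2J(a,c).$$

(b) Consider a crossing from a point $y\in(c,a)$. By (A.4) and (A.5),
$$J(a,c)\ge J(c,y)+J(y,a)\ge\beta J(c,g(y))+\beta J(g(y),b)\ge2\beta J(g(y),c).$$
Its endpoint therefore lies in
$$I_-=\{z\le c:\ J(z,c)\le J(a,c)/(2\beta)\}.$$
By (A.4), a crossing from $I_-$ ends in
$$I_+=\{z\ge c:\ J(z,c)\le\theta J(a,c)\},$$
and $I_+\subset[c,a)$ because $\theta<1$. An approach from $I_-$ or $I_+$ stays in the same set, and a fixed point does not move. By induction, all orbit points after $b$ lie in $I_-\cup I_+$. Since $1/(2\beta)\le\theta$, this proves (b).

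(c) The orbit has no monotonic tail. Otherwise it would converge to a fixed point, which by recurrence would be its initial point. Hence the orbit has a center, contains no fixed point, and makes infinitely many crossings. If it made an approach, it would have a break $(a,b)$. The point $a$ is recurrent by continuity of $g$, and this contradicts (b). □

**6.4. Proposition 3.4.** Put $\bar V=\max_CV$ and
$$d_j=\max_{x\in C}\sqrt{S\left(x,h^{2^j}(x)\right)},\qquad0\le j\le k-1.$$
By Proposition 3.3(c), each orbit of $h^{2^j}$ in $C$ alternates around a center, for all these $j$.

We first bound $d_0$. Choosing $\alpha x+(1-\alpha)h(x)$ as the next stock from $x$, and using $u(x,x)\ge0$, we obtain
$$V(x)\ge(1-\alpha)V(x)+\alpha\rho V(x)+\rho J_\alpha(x,h(x)).$$
Letting $\alpha\downarrow0$ gives $B(x,h(x))\le(1-\rho)V(x)/\rho$.

Take $x\in C$ that minimizes $|h(x)-x|$, and let $x^-$ be its predecessor in $C$. By alternation and minimality, $h(x)$ lies between $x$ and $x^-$. Hence
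$$S(x,h(x))\le B(x,h(x))+B(x^-,x)\le2(1-\rho)\bar V/\rho.$$
Applying (A.4) at most $p-1$ times around the cycle yields
$$d_0^2\le2\rho^{-p}P_0\bar V.$$

Now let $1\le j\le k-1$, and suppose that $d_{j-1}$ is finite. Put $f=h^{2^{j-1}}$ and $\lambda_j=\rho^{-2^{j-2}}$. By (A.4), $f$ multiplies $\sqrt S$ by at most $\lambda_j$.

Take $x\in C$, and let $x'\in C$ satisfy $f^2(x')=x$. By alternation, $f$ moves $x'$ and $x$ in the same direction, while $f^2$ moves them in opposite directions. So one point $y\in\{x',x\}$ lies between $f^2(y)$ and $f(y)$. By (A.5),
$$\sqrt{S(f^2(y),y)}+\sqrt{S(y,f(y))}\le\sqrt{S(f^2(y),f(y))}\le\lambda_j\sqrt{S(y,f(y))}.$$
Thus $\sqrt{S(y,f^2(y))}\le(\lambda_j-1)d_{j-1}$. If $y=x'$, one application of $f^2$ carries this pair to $(x,f^2(x))$. In either case,
$$d_j\le\lambda_j^2(\lambda_j-1)d_{j-1}=\lambda_j^3\left(1-\rho^{2^{j-2}}\right)d_{j-1}.$$
Since $\prod_{j=1}^{k-1}\lambda_j^6\le\rho^{-3p/2}$, the result follows. □

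**6.5. Proposition 3.5.** By symmetry, we treat the displayed inequalities. They imply that $g^2$ has a fixed point $c_1\in[g^2(y),y)$. Put $c_2=g(c_1)$.

*Step 1: $c_2>y$.* Let $E=J(y,g(y))>0$. By (A.4) and (A.5),
$$J(g^2(y),y)+E\le J(g^2(y),g(y))\le E/\beta.$$
If $c_2\le y$, we would also have
$$J(g^2(y),y)\ge J(c_1,y)\ge\beta J(c_2,g(y))\ge\beta E.$$
Together these give $\beta^2+\beta\le1$, contrary to $\beta^2\ge3/4$.

Hence $c_1<y<c_2$, and $c_1$ lies on a cycle $C$ of $h$ with minimal period $p$. Two applications of (A.1) give $\max_CV\le\rho^{-p}V(c_1)\le\rho^{-2p}V(y)$. By Proposition 3.4,
$$S(c_1,c_2)\le2\rho^{-9p/2}P_{k-1}V(y).\tag{A.7}$$

*Step 2: the orbit leaves $(c_1,c_2)$ from a point near an endpoint.* Since $y\in(c_1,c_2)$ and $g^2(y)\le c_1$, some $y'\in\{y,g(y)\}$ satisfies $y'\in(c_1,c_2)$ and $g(y')\notin(c_1,c_2)$. Let $c$ be the endpoint lying between $y'$ and $g(y')$, and let $c'$ be the other endpoint. Write $y'=\alpha c+(1-\alpha)c'$. By (A.4)-(A.6),
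$$(1-\alpha)S(c,c')\ge S(c,y')\ge\beta S(c',g(y'))\ge\beta S(c,c').$$
As $0<S(c,c')<\infty$, we obtain $\alpha\le1-\beta$.

*Step 3: the switching cost.* Put $z=\alpha c'+(1-\alpha)c$. Then $c$ lies between $z$ and $g(y')$. Since $g$ exchanges $c$ and $c'$, (A.2) and (A.3) give
$$G_n(y',c)\le G_n(y',z)\le J_\alpha(c,c')-\beta J_\alpha(c',c).$$
Applying (A.3) to the pair $(c',c)$ gives $J_\alpha(c',c)\ge\beta J_\alpha(c,c')$. With (A.6) and Step 2,
$$G_n(y',c)\le(1-\beta^2)(1-\beta)S(c,c')\le8\left(1-\sqrt\beta\right)^2S(c,c').$$
Since $(1-\sqrt\beta)^2P_{k-1}=P_k$, (A.7) bounds this by $16(4/3)^{9/2}P_kV(y)\le60P_kV(y)$. □

**6.6. Theorem 4.1.** *Lower bound.* Use the model of Proposition 4.6, which is proved independently in Section 6.10. For an $(m,K)$-monotonic path, three consecutive dates among $0,m,\dots,2Km$ belong to one block. Since $2p$ does not divide $m$, the proposition applies with $d=m$ and $\tau=2mK$.

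*Reductions for the upper bounds.* Adding $\delta[x(1-x)+y(1-y)]$ to $u$ makes it strictly concave. It changes the value of each path by at most $\delta/(2(1-\rho))$. Letting $\delta\downarrow0$, we see that it suffices to treat strictly concave models. Let $\{x_t\}$ be the optimal path.

*The bound $1-\rho$.* Suppose that $\{x_t\}$ is not monotonic. Let $t$ be the first date at which $x_{t+1}-x_t$ and $x_{t+2}-x_{t+1}$ have opposite signs. Then $h$ has a fixed point $c$ between $x_t$ and $x_{t+1}$. The path $x_0,\dots,x_t,c,c,\dots$ is monotonic. By (A.2) and (A.1), it loses
$$\rho^tG_1(x_t,c)\le\rho^tG_1(x_t,x_t)\le(1-\rho)\rho^tV(x_t)\le(1-\rho)V(x_0).$$
This also settles the case $k=0$.

*The case $k\ge1$.* A $(p,K)$-monotonic path is $(m,K)$-monotonic, so we may take $m=p$. Put
$$n=p/2,\qquad\eta=\max\{60P_k,\ 6(7/8)^K\},\qquad Q=\lfloor(K-4)/3\rfloor.$$
We may assume $K\ge4$, since otherwise $\eta>1$.

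Call a date $t$ *cheap* if $\rho^tG_n(x_t,c)\le\eta V(x_0)$ for some $c$ with $h^p(c)=c$. Let $\tau\le\infty$ be the first cheap date. If $\tau$ is finite, follow the optimal path until $\tau$, move to the corresponding $c$ in $n$ periods, and then follow the orbit of $c$. If $\tau=\infty$, follow the optimal path forever. The value loss ratio is at most $\eta$.

After date $\tau$, each season consists of at most one term followed by a constant sequence, which is one monotonic block. It remains to show that each season needs at most $3Q+3$ blocks up to date $\tau$.

Fix $r<n$ and consider the orbit $y_i=x_{r+ni}$ of $g$. Its even and odd terms form two seasons, and every season arises in this way. If the orbit is monotonic, there is nothing to prove. Otherwise, fix a center $c$. No term dated before $\tau$ is a fixed point of $g$, because its date would be cheap.

Let $(a_q,b_q)$ be the $q$th break, and let $t_q$ be the date of $b_q$. The point $(a_1+c)/2$ lies between $a_1$ and $g(b_1)$, so (A.1) gives
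$$\rho^{t_1}J(a_1,c)\le\rho^{t_1}V\!\left(\tfrac{a_1+c}2\right)\le V(x_0)/\beta.$$
Since $\theta\le2/3$, Proposition 3.3 yields
$$\rho^{t_q}G_n(b_q,c)\le\frac2\beta\left(\frac23\right)^{q-1}V(x_0).$$
For $q=Q+1$, the right side is at most $6(7/8)^KV(x_0)$. This uses $Q\ge(K-6)/3$, $\beta\ge\sqrt{3/4}$, and $2/3<(7/8)^3$. Hence at most $Q$ breaks have $t_q<\tau$. The steps completed by date $\tau$ therefore form at most $Q+1$ maximal runs of approaches and at most $Q+1$ maximal runs of crossings.

Within a run of approaches, both seasons are monotonic. Within a run of crossings, each season stays on one side of $c$. Once a season moves strictly away from $c$, it continues to do so for the rest of the run. Otherwise Proposition 3.5 and (A.1) would give a cheap date before $\tau$. So each season needs at most two blocks in such a run.

The total is at most $(Q+1)+2(Q+1)=3Q+3$ blocks. With the final block, the path is $(p,K)$-monotonic. □

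**6.7. Proposition 4.3.** On $D=[-1,1]^2$, let $x_t=(-1)^{\lfloor t/m\rfloor}4^{-t}$. Let $\varphi_t$ be the tangent to $-x^2/2$ at $x_t$, and put $\gamma_t=4^{-t}/2$. Define
$$v(x,y)=\inf_{t\ge0}\left\{\varphi_t(x)-\rho\varphi_{t+1}(y)-\gamma_t|y-x_{t+1}|\right\},\qquad u=v+3(x-\rho y)+11.$$
The functions in braces are concave, uniformly Lipschitz, and bounded by 4 in absolute value. Thus $(A.U)$ holds.

For $s\ne t$, put $\delta=|x_s-x_t|$ and $\delta'=|x_{s+1}-x_{t+1}|$. Then $\delta\ge\frac34\,4^{-t}$ and $\delta'\le\delta/2$, so
$$\tfrac12\left(\delta^2-\rho\delta'^2\right)\ge\tfrac38\delta^2\ge\gamma_t\delta'.$$
This says that the infimum at $(x_s,x_{s+1})$ is attained at $t=s$. For any path $\{z_t\}$ from $x_0$, telescoping gives
$$\sum_t\rho^tv(z_t,z_{t+1})\le\varphi_0(x_0)-\sum_t\rho^t\gamma_t|z_{t+1}-x_{t+1}|,$$
with equality for $\{x_t\}$. The other terms of $u$ contribute $3x_0+11/(1-\rho)$ to every path. Hence $\{x_t\}$ is optimal, and $0<V(x_0)\le12/(1-\rho)$.

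An $(m,K)$-monotonic path cannot alternate strictly in sign along the dates $0,m,\dots,2Km$. So $|z_t-x_t|\ge4^{-t}$ for some $1\le t\le2mK$. Its loss is at least
$$\rho^{t-1}\gamma_{t-1}4^{-t}\ge2(\rho/16)^{2mK}.$$
Dividing by $V(x_0)$ completes the proof. □

**6.8. Proposition 4.4.** If $h^p(x)=x$, take the optimal path. Otherwise let $g=h^{p/2}$. A recurrent point of a continuous interval map is recurrent for each of its iterates [2, Chapter IV]. Since $\rho^{2p}\ge9/16>1/2$, Proposition 3.3(c) applies to both $g$ and $g^2$.

Thus $g$ moves $x$ and $g^2(x)$ in the same direction, while $g^2$ reverses direction at every step. One point $y\in\{x,g^2(x)\}$ therefore satisfies the hypothesis of Proposition 3.5. The resulting switch starts by date $3p/2$ and ends by date $2p$. By (A.1), it loses at most $60P_kV(x)$. □

**6.9. Theorem 4.5.** *Upper bound when $\rho^p\ge3/4$.* We have
$$1-\rho^{2^{j-2}}\le2^{j-2}\ln(1/\rho)\le2^{j-2-k},$$
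so $P_k\le2^{-k^2}$. Apply Theorem 4.1 with $m=p$ and $K=6k^2$. Since $(7/8)^6<1/2$, the value loss ratio at complexity $6k^2p$ is at most $60\cdot2^{-k^2}$.

*Upper bound when $\rho^p<3/4$.* Put $R=3k^2p$, so that $\rho^R\le2^{-k^2}$. Let $\{x_t\}$ be optimal, and let $\hat x$ maximize $V$. By symmetry, assume $x_0\le\hat x$. Let $t_0\le\infty$ be the first date with $x_t\ge\hat x$.

The sequence $\rho^tV(x_t)$ is nonincreasing. Call a step from a date $t<t_0$ a descent if $x_{t+1}<x_t$. Since $V$ is nondecreasing on $[0,\hat x]$, each descent multiplies $\rho^tV(x_t)$ by at most $\rho$. There are three cases.

- If there are at least $R$ descents, let $\tau$ be the date at which the $R$th ends.
- If there are fewer and $t_0<\infty$, let $\tau=t_0+R$. Here (A.1) gives $\rho^{t_0}V(\hat x)\le V(x_0)$.
- If there are fewer and $t_0=\infty$, the optimal path itself has complexity at most $R$.

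In the first two cases, $\rho^\tau V(x_\tau)\le\rho^RV(x_0)$. Keeping the stock constant from date $\tau$ therefore gives a value loss ratio of at most $\rho^R$. Cutting this path at each descent, and at each date between $t_0$ and $\tau$ in the second case, shows that its complexity is at most $2R=6k^2p$.

*Lower bound.* Use the model of Proposition 4.6 with $\rho^p=3/4$. If a path has complexity less than $p$, one of its progressions has three consecutive terms among the dates $0,\dots,2p-1$. Their common difference is less than $p$. The value loss ratio is thus at least $\rho^{2p}P_k/80\ge2^{-8}P_k$.

By concavity, $1-\rho^s\ge s/(4p)$ for $0\le s\le p$. Hence $P_k\ge2^{-k^2-8k-2}$, which gives the lower bound.

The asymptotic statements follow from the two bounds because $L^*$ is nonincreasing. □

**6.10. Proposition 4.6.** We first record the properties of the cycle. Part (iii) below is the parity argument used in [4] to construct orderings without monotonic three-term progressions.

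**Lemma 6.1.** *The sequence $\{x_t\}$ is an orbit of $T$ in $[-1,1]$ and has the following properties.*

- **(i):** *$x_0x_p<0$ and $|x_0-x_p|=w$.*
- **(ii):** *If $p\nmid t$, then $x_tx_{t+p}>0$ and $|x_t|\ge2w$.*
- **(iii):** *If $2p\nmid d$, then $(x_{t+d}-x_t)(x_{t+2d}-x_{t+d})<0$.*
- **(iv):** *If $2p\nmid s-t$, then $|x_s-x_t|\ge w/\Lambda$.*

*Proof.* We prove all assertions except (iv) by induction on $k$. The case $k=0$ is a direct calculation.

For $k\ge1$, we have $\lambda\le(4/3)^{1/4}<1.08$. The even terms therefore have absolute value below $0.08$, the odd terms lie in $(0.9,1]$, and $w<0.08$. Moreover,
$$T(x_{2t+1})=(1-\lambda)\left(1-\lambda^2|x'_t|\right)=x_{2t+2},$$
so the sequence is an orbit.

Property (i), and property (ii) for even $t$, follow by scaling from $\{x'_t\}$. The bounds on the even and odd terms give (ii) for odd $t$ and (iii) for odd $d$. If $d$ and $t$ are even, (iii) follows by scaling. If $d$ is even and $t$ is odd, the three terms are positive. Then $T$ maps them affinely onto the three terms starting at the even date $t+1$, and (iii) follows from the previous case.

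For (iv), choose $0\le i<p$ with $p\mid t+i$. By (i) and (ii), $|x_{s+i}-x_{t+i}|\ge w$. Since $T$ is $\lambda$-Lipschitz, $|x_s-x_t|\ge w/\Lambda$. □

*The assumptions.* The functions $\varphi_t$ and $A_t$ have period $p$ in $t$, so $v$ is a minimum of finitely many continuous concave functions. On $[-1,1]$, we have $|\varphi_t|\le3/2$, $|\varphi_t'|\le1$, and $|A_t'|\le\lambda$. Also $\gamma\le1/(2\lambda)$. Hence $|v|\le5$ and $u\ge0$.

The slopes of $v$ are at most $3/2$ in $x$ and at most $\rho+1/2$ in $y$, in absolute value. Since $\rho\ge3/4$, the function $u$ is increasing in $x$ and decreasing in $y$.

*Optimality of the cycle.* Fix $t$, and write $a=x_t$ and $b=x_{t+p}$. Then $\varphi_t(x)=-x^2/2+(x-a)(x-b)/2$. Using $\rho\lambda^2=1$, we obtain
$$\begin{aligned}
\varphi_t(x)-\rho\varphi_{t+1}(T(x))+\frac{x^2}2-\frac{\rho T(x)^2}2
&=\frac{(x-a)(x-b)-(|x|-|a|)(|x|-|b|)}2\\
&=\frac{|a|+|b|}{2\lambda}\big(A_t(x)-T(x)\big).
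\end{aligned}\tag{A.8}$$
The last equality holds because both sides equal $\frac12(|a|+|b|)|x|$ plus an affine function, and both vanish at $a$ and $b$.

Since $T$ is concave, $A_t\ge T$ outside the open interval between $a$ and $b$. If $ab>0$, then $A_t=T$ on that interval. If $ab<0$, the interval contains no point of the cycle, by Lemma 6.1(i) and (ii). Thus $A_t(x_s)\ge T(x_s)$ for all $s$. The lemma also gives $|a|+|b|\ge w$.

At $x=x_s$, the right side of (A.8) is therefore at least $\gamma|x_{s+1}-A_t(x_s)|$, and both quantities vanish when $t=s$. So the minimum in (4.2) at $(x_s,x_{s+1})$ is attained at $t=s$. For any path $\{z_t\}$ from $x_0$, telescoping gives
$$\sum_t\rho^tv(z_t,z_{t+1})\le\varphi_0(x_0)-\gamma\sum_t\rho^t|z_{t+1}-A_t(z_t)|,\tag{A.9}$$
with equality for the cycle, on which the last sum vanishes. The other terms of $u$ contribute the same amount to every path. Hence the cycle is optimal, and
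$$0<V(x_0)=-\frac{x_0^2}2+3x_0+\frac{11}{1-\rho}\le\frac{12}{1-\rho}.$$

*The loss.* The absolute slope of $A_t$ is
$$\frac{|x_{t+1}-x_{t+p+1}|}{|x_t-x_{t+p}|}\le\lambda.$$
Any $p$ consecutive absolute slopes have product one, so every product of consecutive absolute slopes is at most $\Lambda$. Since $x_{t+1}=A_t(x_t)$ and $z_0=x_0$, it follows that
$$|z_s-x_s|\le\Lambda\sum_{t<s}|z_{t+1}-A_t(z_t)|.$$
By (A.9), the loss of $\{z_t\}$ is at least $\gamma\rho^s|z_s-x_s|/\Lambda$ for every $s$.

Suppose that $\{z_t\}$ is monotonic along the three dates in the statement. By Lemma 6.1(iii) and (iv), we have $|z_s-x_s|\ge w/(2\Lambda)$ at one of them. Its value loss ratio is thus at least
$$\frac{(1-\rho)\rho^\tau w^2}{48\lambda\Lambda^2}\ \ge\ \frac{\rho^\tau P_k}{12\lambda(1+\Lambda^2)^2}\ \ge\ \frac{\rho^\tau P_k}{80}.$$
The first inequality uses (4.1) and $\lambda^{2^i}-1\ge1-\rho^{2^{i-1}}$. The second uses $\lambda\le\Lambda\le\sqrt{4/3}$. □
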